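\documentclass[10pt]{article}
\usepackage[centertags]{amsmath}
\usepackage{amssymb,amsthm,indentfirst}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\def\P{\mathbb{P}}

\begin{document}
\title{A Short Proof of the Limit Theorem for\\ Dynamic Bivariate Normal Copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract}~~Maxima drawn from a normal copula stay dependent in the limit
if the correlation approaches one quickly enough. Liao, Peng, Peng and Zheng
(2016) found their limit law when the $i$-th of $n$ independent observations
has correlation $1-m(i/n)/\log n$. We give a short proof of their theorem.
Before taking any limit, we split the event of an exceedance according to which
coordinate overshoots its threshold by more. The two parts converge to the two
terms of the H\"usler--Reiss formula, so no integral has to be evaluated. One
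argument covers complete dependence, independence and the intermediate case,
and the only tail estimate it needs is Mills' ratio.
\end{quote}

\section{Introduction}

Let $(\xi,\eta)$ be a bivariate normal vector with standard margins and
correlation $\rho\in[-1,1]$. Write $\Phi$, $\phi$ and $\Phi^-$ for the standard
normal distribution function, density and quantile function. The normal copula
$C(u,v;\rho)$ is the distribution function of $(\Phi(\xi),\Phi(\eta))$.

For fixed $\rho<1$, the two maxima of a sample from this copula are
asymptotically independent (see Sibuya (1960)). H\"usler and Reiss (1989)
obtained dependent limits by letting $\rho=\rho(n)$ satisfy
\begin{equation}\label{HR}
\mu_n:=\sqrt{(1-\rho(n))\log n}\to\mu\in[0,\infty].
\end{equation}
In the copula form given by Frick and Reiss (2013), their result says that
$C(1+x/n,1+y/n;\rho(n))^n\to\exp(-L_\mu(x,y))$ for $x,y<0$, where
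\begin{equation}\label{L}
L_\mu(x,y)=-x\,\Phi\Big(\mu+\frac{\log(x/y)}{2\mu}\Big)
-y\,\Phi\Big(\mu+\frac{\log(y/x)}{2\mu}\Big).
\end{equation}
At $\mu=0$ and $\mu=\infty$ each argument of $\Phi$ is read as its limit in
$[-\infty,\infty]$, so that $L_0(x,y)=-\min(x,y)$ and $L_\infty(x,y)=-x-y$.

Liao, Peng, Peng and Zheng (2016) allowed the correlation to change from one
observation to the next. Their limit theorem is Theorem \ref{th1} below; they
also studied estimation in this model, which we do not revisit. Engelke,
Kabluchko and Schlather (2015) characterized the limits of such arrays on the
Gumbel scale, and second-order expansions are due to Liao and Peng (2015) and
Wang, Liao and Peng (2017).

The usual proofs condition on the value of one coordinate, pass to the limit in
an integral over that value, and then transform the limiting integral into
(\ref{L}). Liao et al.\ (2016) do this by a truncation, a uniform expansion of
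$\Phi^-$, an integration by parts and a substitution. The simplest version
known to us is in Section 2 of Molchanov and Schmutz (2026), who treat
identically distributed observations with $\mu<\infty$ on the Gumbel scale.
They obtain the limiting integral by dominating the rescaled normal density,
rewrite it as a lognormal expectation, and evaluate that expectation by
exponential tilting.

In this paper we avoid the integral altogether. The exceedance probability is
already a sum of two terms of the shape (\ref{L}) for finite $n$, and the
arguments of $\Phi$ can be read off from a linear inequality.

Section 2 states the theorem and the identity behind its proof. The proof is in
Section 3.

\section{Methodology}

For each $n\ge2$, let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent pairs with
common continuous margins $F_1$ and $F_2$, the $i$-th pair having copula
$C(u,v;\rho_i)$. For $x,y<0$ put
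\[
G_n(x,y)=\P\Big(n\big(\max_{1\le i\le n}F_1(X_i)-1\big)\le x,\
n\big(\max_{1\le i\le n}F_2(Y_i)-1\big)\le y\Big).
\]

\subsection{Limit of the maxima and tail coefficient}

The dynamic model is
\begin{equation}\label{cond}
\rho_i=1-m(i/n)/\log n\in[-1,1],\qquad 1\le i\le n,
\end{equation}
with $m\ge0$. In cases i) and ii) below, the function $m$ may depend on $n$.

\begin{theorem}[Liao et al.\ (2016), Theorem 1]\label{th1}
Assume (\ref{cond}) and let $x,y<0$. As $n\to\infty$,
\begin{itemize}
\item[i)] $G_n(x,y)\to\exp(\min(x,y))$ if $\max_{1\le i\le n}m(i/n)\to0$;
\item[ii)] $G_n(x,y)\to\exp(x+y)$ if $\min_{1\le i\le n}m(i/n)\to\infty$;
\item[iii)] $G_n(x,y)\to G(x,y):=\exp\big(-\int_0^1L_{\sqrt{m(s)}}(x,y)\,ds\big)$
if $m$ is continuous and positive on $[0,1]$.
\end{itemize}
The tail dependence function and the tail coefficient of $G$ are
\[
l(x,y):=\lim_{t\downarrow0}\frac{1-G(tx,ty)}{t}
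=\int_0^1L_{\sqrt{m(s)}}(x,y)\,ds
\quad\text{and}\quad
l(-1,-1)=2\int_0^1\Phi\big(\sqrt{m(s)}\big)\,ds.
\]
\end{theorem}

\subsection{Splitting by the larger overshoot}

Take $\rho<1$ and real thresholds $a,b$. The event
$\{\xi>a\text{ or }\eta>b\}$ occurs exactly when the larger of $\xi-a$ and
$\eta-b$ is positive. A tie has probability zero, because $\xi-\eta$ is normal
with positive variance. Therefore
\begin{equation}\label{split}
\P(\xi>a\text{ or }\eta>b)
=\P(\xi>a,\ \eta-b<\xi-a)+\P(\eta>b,\ \xi-a<\eta-b).
\end{equation}

\begin{remark}
The proofs described in Section 1 compare $\eta$ with the fixed level $b$, given
a large value of $\xi$. For $0<\mu<\infty$ the outcome is sensitive to changes
in $\xi$ of order $1/\sqrt{\log n}$, which is the size of the overshoot. One
must then find the law of the overshoot and integrate against it. In
(\ref{split}), $\eta$ is compared with $\xi+b-a$ instead. After regression on
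$\xi$, the coefficient of $\xi$ is only $1-\rho$, and it is enough to know that
$\xi\sim\sqrt{2\log n}$.
\end{remark}

\begin{remark}
Splitting according to the largest coordinate is an old device; see Clark (1961)
for moments of normal maxima, and Asmussen and Kroese (2006) for rare-event
simulation. It is also a known way to compute the H\"usler--Reiss law from its
lognormal representation, once the limit has been taken; see Huser and Davison
(2013) and equation (3.4) of Molchanov and Schmutz (2026). Nikoloulopoulos, Joe
and Li (2009) obtained sums of the same shape from Euler's identity for
homogeneous functions. The regression step goes back to H\"usler and Reiss
(1989). What we have not seen elsewhere is the use of (\ref{split}) before the
limit, to prove the convergence itself.
\end{remark}

\section{Proofs}

\begin{proof}[Proof of Theorem \ref{th1}]
Fix $x,y<0$ and let $n$ be large. Put $r_n=\sqrt{2\log n}$,
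$q_n(t)=\Phi^-(1+t/n)$ for $-n<t<0$, $a=q_n(x)$, $b=q_n(y)$ and
\[
p_n(\rho)=1-C(1+x/n,1+y/n;\rho)=\P(\xi>a\text{ or }\eta>b).
\]

\emph{The thresholds.} For each fixed $t<0$ we have
\begin{equation}\label{quant}
q_n(t)/r_n\to1\qquad\text{and}\qquad r_n(b-a)=(1+o(1))\log(x/y).
\end{equation}
Indeed, let $H=-\log(1-\Phi)$. Mills' ratio $1-\Phi(u)\sim\phi(u)/u$ says that
$H'(u)\sim u$ as $u\to\infty$, whence $H(u)\sim u^2/2$. Since
$H(q_n(t))=\log n-\log(-t)$, the first relation follows. By the mean value
theorem, $\log(x/y)=H(b)-H(a)=(b-a)H'(\theta_n)$ with $\theta_n$ between $a$ and
$b$. As $H'(\theta_n)\sim\theta_n\sim r_n$, so does the second.

\emph{One observation.} We claim that (\ref{HR}) implies
\begin{equation}\label{one}
np_n(\rho(n))\to L_\mu(x,y).
\end{equation}
If $\rho(n)=1$, then $np_n(\rho(n))=L_0(x,y)$ exactly, and this can happen
infinitely often only if $\mu=0$. So we may assume $\rho=\rho(n)<1$.

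Write $\eta=\rho\xi+\sqrt{1-\rho^2}\,Z$ with $Z$ standard normal and independent
of $\xi$. The inequality $\eta-b<\xi-a$ becomes
$\sqrt{1-\rho^2}\,Z<(1-\rho)\xi+b-a$. The event $\{\xi>a\}$ has probability
$-x/n$. Conditionally on it, $(\xi,Z)$ is distributed as $(q_n(Ux),Z)$, with $U$
uniform on $(0,1)$ and independent of $Z$. Dividing the inequality by
$\sqrt{2(1-\rho)}=2\mu_n/r_n$, we get
\begin{equation}\label{key}
n\,\P(\xi>a,\ \eta-b<\xi-a)
=-x\,\P\left(\sqrt{\frac{1+\rho}2}\,Z<
\mu_n\frac{q_n(Ux)}{r_n}+\frac{r_n(b-a)}{2\mu_n}\right).
\end{equation}
By (\ref{quant}), for every value of $U$ the right side of the last inequality
tends to $\mu+\log(x/y)/(2\mu)$, read as in (\ref{L}). (When $x=y$ its second
term vanishes identically.) The left side tends to $Z$ if $\mu<\infty$, since
then $\rho\to1$. If $\mu=\infty$, it is at most $|Z|$ while the right side tends
to $\infty$. In either case (\ref{key}) converges to the first term of
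(\ref{L}). Exchanging the coordinates gives the second term, and (\ref{split})
yields (\ref{one}).

\emph{The whole sample.} By independence and the bound
$0\le np_n(\rho)\le-x-y$,
\[
-\log G_n(x,y)=-\sum_{i=1}^n\log\big(1-p_n(\rho_i)\big)
=\int_0^1np_n(\rho_{\lceil ns\rceil})\,ds+O(1/n).
\]
For each $s\in(0,1]$, the sequence $\rho(n)=\rho_{\lceil ns\rceil}$ has
$\mu_n^2=m(\lceil ns\rceil/n)$. It therefore satisfies (\ref{HR}) with limit
$\mu(s)=0$, $\infty$ and $\sqrt{m(s)}$ in cases i), ii) and iii), respectively.
By (\ref{one}) and bounded convergence,
\begin{equation}\label{final}
-\log G_n(x,y)\to\int_0^1L_{\mu(s)}(x,y)\,ds,
\end{equation}
which proves all three cases.

Finally, (\ref{L}) shows that $G(tx,ty)=G(x,y)^t$ for $t>0$, so $l=-\log G$.
The tail coefficient follows from $L_\mu(-1,-1)=2\Phi(\mu)$.
\end{proof}

\begin{remark}
For (\ref{final}) we only used that
$\sqrt{(1-\rho_{\lceil ns\rceil})\log n}$ converges in $[0,\infty]$ for almost
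every $s$. Suppose, more generally, that the empirical law of the $n$ numbers
$\sqrt{(1-\rho_i)\log n}$ converges weakly to a law $\nu$ on $[0,\infty]$.
Sorting them in increasing order leaves $G_n$ unchanged and makes this step
function their quantile function, which converges almost everywhere to that of
$\nu$. Hence $G_n\to\exp(-\int L_\mu\,\nu(d\mu))$. This is the copula form of
the sufficiency part of Theorem 2.5 in Engelke, Kabluchko and Schlather (2015).
\end{remark}

\end{document}
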